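# How many measurements per curve does functional mixture regression need? An exact answer for light-tailed predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Functional mixture regression (FMR) allows the regression of a scalar response on a random curve to differ among $K$ latent groups, each having normal errors with its own variance. We determine how many noisy measurements per curve, taken at uniform random times, are needed to recover these regressions. The law of the predictor is unknown, and is assumed to charge no hyperplane and to have lighter than Gaussian tails, as any bounded process does. In the worst case over such laws and over the regression functions, the number is exactly $2J$, where $J$ is the largest number of groups that share an error variance. Two measurements therefore suffice for any number of groups when the variances are distinct. Sufficiency holds however group membership depends on the curve, and necessity holds even for constant mixing proportions. For bounded predictors, under smoothness, separation, moment and small-ball conditions, we construct an estimator that selects $K$ consistently from any $m\ge 2J$ measurements per curve. It attains the minimax rate for observed group labels up to a factor $n^{o(1)}$, and without that factor when all variances are equal. A counterexample shows that the tail condition cannot be relaxed to admit all Gaussian predictors.

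*Keywords:* Functional linear model; Identifiability; Latent subgroup; Minimax rate; Mixture regression; Sparse functional data.

## 1. INTRODUCTION

The functional linear model (FLM) explains a scalar response $Y$ by a single affine functional of a predictor process $X$ on $[0,1]$. Yao and others (2011) introduced FMR for populations in which this functional changes from one unobserved group to another. With group label $Z\in\{1,\dots,K\}$ and a standard normal error $\epsilon$, the model is

$$Y=\ell_Z(X)+\sigma_Z\epsilon,\qquad \ell_k(x)=\alpha_k+\int_0^1\beta_k(t)x(t)\,dt. \tag{1.1}$$

In longitudinal studies the curve is not available, and each subject supplies only the measurements

$$U_j=X(T_j)+e_j,\qquad j=1,\dots,m. \tag{1.2}$$

Yao and others (2011) insert estimated principal component scores into a classical mixture regression. For small $m$ they recommend the conditional expectation scores of Yao and others (2005). Their consistency theory, however, lets $m\to\infty$, fixes the number of principal components, treats $K$ as known, and takes $Z$ independent of $X$.

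Later work has lifted some of these restrictions. Hoshikawa (2013) allowed $Z$ to depend on $X$ through a Gaussian mixture model for finitely many scores. Wang and others (2023) obtained consistent order selection and minimax rates for infinite-dimensional slopes, with the curves taken as given. For a single group, Yan and Yao (2026) found the minimax prediction rate from sparse to dense designs. These results do not say how many measurements a study must collect on each subject in order to find the groups.

We answer this question for nondegenerate predictors with lighter than Gaussian tails. The answer is governed by the *variance multiplicity*

$$J=\max_k\ \#\{k':\sigma_{k'}^2=\sigma_k^2\},$$

and otherwise does not involve $K$. With $2J$ measurements, the number of groups and all regression functions are identified, whatever the dependence of $Z$ on $X$. With $2J-1$ measurements, two different models can produce exactly the same distribution of data. For bounded predictors, and under the regularity conditions of Section 4, we also show that at or above this threshold the absence of labels does not change the minimax exponent.

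The main device is an explicit polynomial in $Y$ whose conditional mean given $(X,Z)$ is nearly the indicator that $\sigma_Z^2$ takes a prescribed value. For bounded predictors its bias can be made $n^{-1+o(1)}$ while its variance is $n^{o(1)}$. It can therefore replace the missing label in an estimating criterion, although no individual subject can be classified reliably.

Several ingredients have precedents. Bruni and Koch (1985) proved identifiability results for continuous normal mixtures under compactness conditions, and Kitamura and Laage (2018) separated regression components through the tail behavior of transforms. Our quantitative bound uses the heat equation series of Tychonoff (1935). It contrasts with the result of Aragam and Tai (2023) that nonparametric components separated only in location require superpolynomially many observations.

Within a set of groups of equal variance we use the product of residuals of Vidal and others (2005). We remove the noise with Hermite polynomials and estimate the variance by a smallest root, as in Lindsay (1989) and Wu and Yang (2020). Products over distinct measurements, which remove measurement error, appear in Yao and others (2005) and Yan and Yao (2026). Related thresholds are known for mixtures observed through grouped samples (Vandermeulen and Scott, 2019) and for a single regression with few observed covariates (Bullins and others, 2016).

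Section 2 describes the model and the estimator, and Section 3 states the results. The conditions for the convergence rates are listed in Section 4. Sections 5 and 6 contain the lemmas and proofs, and Section 7 discusses limitations.

## 2. FUNCTIONAL MIXTURE REGRESSION FROM FEW MEASUREMENTS

### 2.1 Model specification

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. The process $X$ is jointly measurable, and its paths and the slopes $\beta_k$ lie in $L^2[0,1]$. The pairs $(\ell_k,\sigma_k^2)$ are distinct, $\sigma_k>0$, and $\pi_k=P(Z=k)>0$. The times $T_j$ are i.i.d. uniform on $[0,1]$. The errors $e_j$ are i.i.d. with mean zero, finite variance and unknown law. The four elements $(X,Z)$, $\epsilon$, $(T_j)$ and $(e_j)$ are independent, but the dependence between $X$ and $Z$ is arbitrary.

The data are $n$ independent copies of $O=(Y,T_1,U_1,\dots,T_m,U_m)$. For identification we impose two conditions.

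**(A1)** $E\exp(t\|X\|^2)<\infty$ for every $t>0$.

**(A2)** $P(\langle h,X\rangle=x)=0$ for every nonzero $h\in L^2[0,1]$ and every real $x$.

For $q\le m$ affine functionals $f_u=a_u+\langle\gamma_u,\cdot\rangle$, define

$$\mathcal U(f_1,\dots,f_q)=\frac{(m-q)!}{m!}\sum_{j_1,\dots,j_q\ \mathrm{distinct}}\ \prod_{u=1}^q\{a_u+\gamma_u(T_{j_u})U_{j_u}\},$$

with $\mathcal U=1$ when $q=0$. The measurements are conditionally independent, so

$$E\{\mathcal U(f_1,\dots,f_q)\mid X,Z,Y\}=\prod_{u=1}^qf_u(X). \tag{2.1}$$

### 2.2 A surrogate for group membership

For $l\ge0$, define the normalized monomials

$$g_{2l}(y)=\frac{y^{2l}}{(2l-1)!!},\qquad g_{2l+1}(y)=\frac{y^{2l+1}}{(2l+1)!!},$$

where $(-1)!!=1$. Let $\mathcal S$ be the linear operator on polynomials given by $\mathcal Sg_r=g_{r+2}$. Lemma 1 will show that $\mathcal S$ acts much like multiplication by the error variance: if a polynomial $p$ is nearly constant around $\sigma_k^2$, then applying $p(\mathcal S)$ to a polynomial in $Y$ nearly multiplies its mean in group $k$ by that constant.

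Let $\mathcal T$ be a finite set of candidate variances. For $t\in\mathcal T$, let $I_t$ be the Lagrange polynomial equal to 1 at $t$ and to 0 on the rest of $\mathcal T$. Put

$$p_{t,N}=Q_N\circ I_t,\qquad Q_N(u)=\sum_{r=N}^{2N-1}\binom{2N-1}{r}u^r(1-u)^{2N-1-r}. \tag{2.2}$$

For a polynomial $\psi$, our surrogate for the unobservable $\psi(Y)1(\sigma_Z^2\approx t)$ is $\{p_{t,N}(\mathcal S)\psi\}(Y)$. If $\mathcal T$ has one element, then $p_{t,N}\equiv1$.

It remains to separate groups with a common variance. Let $H_{r,s}(y)=E(y+\mathrm i\sqrt s\,\epsilon)^r$ be the Hermite polynomial, which is a real polynomial in $(y,s)$. For candidate affine functionals $\mathbf f=(f_1,\dots,f_j)$, set

$$\Psi_{\mathbf f,s}(x,y)=E\prod_{u=1}^j\{y+\mathrm i\sqrt s\,\epsilon-f_u(x)\}^2=\sum_{A\subseteq\{1,\dots,2j\}}(-1)^{|A|}H_{2j-|A|,s}(y)\prod_{u\in A}f_{\lceil u/2\rceil}(x).$$

For a true variance value $s_0$, define $R(\mathbf f,s)=E\{\Psi_{\mathbf f,s}(X,Y)1(\sigma_Z^2=s_0)\}$. Independent standard normal variables satisfy $E(\epsilon+\mathrm i\epsilon')^r=0$ for $r\ge1$. Hence, for $0\le s\le s_0$,

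$$R(\mathbf f,s)=E\Big[\prod_{u=1}^j\{\ell_Z(X)-f_u(X)+\sqrt{s_0-s}\,\epsilon\}^2\,1(\sigma_Z^2=s_0)\Big]. \tag{2.3}$$

This criterion has degree $2j$ in $X$. It vanishes at $s=s_0$ when $\mathbf f$ lists the regressions that have variance $s_0$.

### 2.3 Model estimation

Let $\phi_1=1$ and $\phi_l(t)=\sqrt2\cos\{(l-1)\pi t\}$ for $l\ge2$, and write $\|h\|_r^2=\sum_ll^{2r}\langle h,\phi_l\rangle^2$. The estimator uses a smoothness index $b>1/2$ and a bound $L\ge2$. Let $\mathcal E$ be the set of affine functionals $\alpha+\langle\beta,\cdot\rangle$ with $|\alpha|\le L$ and $\|\beta\|_b\le L$. Put

$$w=(\log n)^{-1/2},\qquad N=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\qquad \tau_n=n^{-1/2+1/\sqrt{\log\log n}}.$$

*Stage 1: pilot variances.* Let $\mathcal M$ be the set of laws of pairs $(V,S)$ on $[-2L^2,2L^2]\times[1/L,L]$ under which $S$ is discrete, with atoms of mass at least $1/L$ lying at least $1/L$ apart. Choose $F\in\mathcal M$ to minimize

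$$\sum_{l\ge0}(12L^2)^{-2l}\Big|\frac1n\sum_{i=1}^ng_{2l}(Y_i)-E_F\,g_{2l}(V+\sqrt S\epsilon)\Big|. \tag{2.4}$$

Round the atoms of $S$ under $F$ to the nearest multiples of $w$, and call the resulting set $\mathcal T$.

*Stage 2: regression functions.* For each $t\in\mathcal T$, $j\le m/2$ and $\mathbf f\in\mathcal E^j$, form

$$\widehat R_t(\mathbf f,s)=\frac1n\sum_{i=1}^n\sum_{A\subseteq\{1,\dots,2j\}}(-1)^{|A|}\{p_{t,N}(\mathcal S)H_{2j-|A|,s}\}(Y_i)\;\mathcal U_i(f_{\lceil u/2\rceil}:u\in A),$$

where $\mathcal U_i$ is computed from subject $i$. Let $\hat\jmath$ be the smallest $j\ge1$ such that $\min_{\mathbf f\in\mathcal E^j}\widehat R_t(\mathbf f,s)\le\tau_n$ for some $s\in[t-w,t+w]$. Let $\hat s$ be the smallest such $s$, and let $\hat{\mathbf f}$ minimize $\widehat R_t(\cdot,\hat s)$ over $\mathcal E^{\hat\jmath}$. Report $\hat\jmath$ groups with regressions $\hat{\mathbf f}$ and variance $\hat s$, or no groups if $\hat\jmath$ does not exist. The total number reported over $t\in\mathcal T$ is $\widehat K$.

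Each minimization is of a continuous function over a compact set, so measurable minimizers exist. When $j=1$ the criterion is quadratic in $\mathbf f$. Neither $K$ nor $J$ has to be supplied.

## 3. THEORETICAL RESULTS

The first theorem gives the exact number of measurements.

**Theorem 1** (a) *Let a model satisfy* (A1) *and* (A2), *have variance multiplicity $J$, and be observed with $m\ge2J$. Suppose that a second model satisfying* (A1) *and* (A2), *with any finite number of groups, gives the same law to $O$. Then the two models have the same $K$ and, after relabeling, the same $(\alpha_k,\beta_k,\sigma_k^2)$. They also have the same $\pi_k$ if the variance of group $k$ is not shared, or if $Z$ is independent of $X$ in both models.*

(b) *Fix any variances $\sigma_1^2,\dots,\sigma_K^2$ with multiplicity $J$, and any law of the measurement errors. There are two models with these variances and errors that have different sets of slopes, but give the same law to $O$ for every $m\le2J-1$. In both, $\|X\|$ is bounded,* (A2) *holds, and $Z$ is uniform and independent of $X$.*

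Part (b) includes measurements without error. The next result shows that (A1) cannot be weakened to finiteness for some $t>0$.

**Proposition 1** *Let $X$ be Brownian motion, independent of $Z$. For every $m$ there are two models, each with $2^m$ groups and distinct variances, that have disjoint sets of slopes and give the same law to $O$.*

For estimation we use the class $\mathcal F=\mathcal F(J,a,b,L)$ defined in Section 4. Its members have a bounded predictor, slopes of smoothness $b>1/2$, separated groups, and multiplicity at most $J$. They also satisfy moment and small-ball conditions that make the covariance eigenvalues of order $l^{-a}$, where $a>1$. Define

$$r_{n,m}=n^{-2b/(a+2b+1)}+(nm)^{-2b/(2a+2b+1)}.$$

**Theorem 2** *There is $C_0=C_0(J,a,b,L)$ such that, with $\Lambda_n=\exp(C_0\log n/\log\log n)$, the following holds uniformly over $\mathcal F$ and over $m\ge2J$. The estimator of Section 2.3 satisfies $P(\widehat K=K)\to1$ and, after relabeling,*

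$$\max_k\big\{|\hat\alpha_k-\alpha_k|^2+\|\hat\beta_k-\beta_k\|^2\big\}=O_p(\Lambda_nr_{n,m}),\qquad \max_k|\hat\sigma_k^2-\sigma_k^2|=O_p(\tau_n).$$

*On the part of $\mathcal F$ where all variances are equal, $\Lambda_n$ can be replaced by 1.*

**Theorem 3** *Fix $a>1$, $b>1/2$, and variances with multiplicity at most $J$. For all sufficiently large $L$ there is $c>0$ such that, for all $n$ and $m$,*

$$\inf_{\tilde\beta_1}\ \sup\ P\big(\|\tilde\beta_1-\beta_1\|^2\ge c\,r_{n,m}\big)\ge\tfrac18.$$

*The supremum is over the models in $\mathcal F$ with these variances. The estimator $\tilde\beta_1$ may use the labels $Z_1,\dots,Z_n$.*

Since $\Lambda_n=n^{o(1)}$, Theorems 2 and 3 determine the minimax exponent for every $m\ge2J$. The models in Theorem 1(b) can also be chosen in $\mathcal F$ when $L$ is large. For such $L$, the smallest number of measurements that permits consistency over $\mathcal F$ therefore already gives the exponent available with known labels.

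The first term of $r_{n,m}$ has the form found by Hall and Horowitz (2007) for fully observed curves. It dominates when $m\gtrsim n^{a/(a+2b+1)}$, which is the transition point found by Yan and Yao (2026) for a single group.

## 4. TECHNICAL ASSUMPTIONS

Let $\mu=EX$. The class $\mathcal F(J,a,b,L)$ consists of the models of Section 2.1 that have multiplicity at most $J$ and satisfy the following conditions in place of (A1) and (A2).

**(B1)** $\|X\|\le L$ almost surely, $Ee_j^2\le L$, and $\ell_k\in\mathcal E$ for all $k$.

**(B2)** $\pi_k\ge1/L$ and $1/L\le\sigma_k^2\le L$. For $k\ne k'$, either $|\sigma_k^2-\sigma_{k'}^2|\ge1/L$, or else $\sigma_k^2=\sigma_{k'}^2$ and $|\alpha_k-\alpha_{k'}|+\|\beta_k-\beta_{k'}\|\ge1/L$.

**(B3)** For every nonzero $h\in L^2[0,1]$ and every $k$,

$$\{E|\langle h,X-\mu\rangle|^{4J}\}^{1/(4J)}\le L\|h\|_{-a/2},\qquad \sup_xP\Big(|\langle h,X\rangle-x|\le\frac{\|h\|_{-a/2}}{L}\ \Big|\ Z=k\Big)\le\frac1{2J}.$$

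Condition (B3) is a moment and small-ball version of the link condition of Cardot and Johannes (2010). It does not require the $\phi_l$ to be eigenfunctions or the scores to be independent.

An example needed below is

$$W=\sum_{l\ge1}l^{-a/2}\xi_l\phi_l,\qquad \xi_l\ \text{i.i.d. uniform on }[-1,1]. \tag{4.1}$$

Its norm is bounded because $a>1$. The variable $\langle h,W\rangle$ has variance $\|h\|_{-a/2}^2/3$, and Khinchin's inequality gives the moment bound. It is also log-concave, so its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Thus $W$, taken independent of $Z$, satisfies (B3) for large $L$.

## 5. AUXILIARY LEMMAS

The first lemma controls the bias of the surrogate.

**Lemma 1** *Fix a polynomial $\psi$ and $\bar s>0$. There is $C$ such that, for every polynomial $p$, all real $\theta$ and $v$, and all $0\le s\le\bar s$ and $0<\rho\le1$,*

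$$\big|E\{p(\mathcal S)\psi-\theta\psi\}(v+\sqrt s\epsilon)\big|\le C(1+|v|)\,e^{v^2/\rho}\max_{z\in\mathbb C,\ |z-s|\le\rho}|p(z)-\theta|.$$

*Proof.* Replacing $p$ by $p-\theta$, we may take $\theta=0$. Put $A_\psi(s)=E\psi(\sqrt s\epsilon)$ and $B_\psi(s)=E\psi'(\sqrt s\epsilon)$. The pair $(A_\psi,B_\psi)$ equals $(s^l,0)$ for $\psi=g_{2l}$ and $(0,s^l)$ for $\psi=g_{2l+1}$. By linearity, applying $p(\mathcal S)$ to $\psi$ multiplies both $A_\psi$ and $B_\psi$ by $p$.

The polynomial $u(v,s)=E\{p(\mathcal S)\psi\}(v+\sqrt s\epsilon)$ solves $\partial_v^2u=2\partial_su$. Its Taylor expansion in $v$ is therefore

$$u(v,s)=\sum_{r\ge0}2^r\Big\{\frac{v^{2r}}{(2r)!}(pA_\psi)^{(r)}(s)+\frac{v^{2r+1}}{(2r+1)!}(pB_\psi)^{(r)}(s)\Big\}.$$

Cauchy's estimate bounds both derivatives by $Cr!\rho^{-r}\max_{|z-s|\le\rho}|p(z)|$. Since $2^rr!/(2r)!\le1/r!$, summation gives the result. ∎

Write $|p|_1$ for the sum of the absolute values of the coefficients of $p$. From (2.2) and the identity $Q_N(u)+Q_N(1-u)=1$, we have

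$$|Q_N(u)-\theta|\le(8|u-\theta|)^N\quad\text{for }\theta\in\{0,1\},\ |u-\theta|\le1,\qquad |p_{t,N}|_1\le(1+2|I_t|_1)^{2N}. \tag{5.1}$$

For $r\ge1$, the squared denominator of $g_r$ is at least $(r-1)!\ge\{r/(2e)\}^r$, and $(E\epsilon^{2r})^{1/(2r)}\le\sqrt{2r}$. Hence

$$\{Eg_r(v+\sqrt s\epsilon)^2\}^{1/2}\le(6L^2)^r\qquad\text{for }r\ge0,\ |v|\le2L^2,\ 0\le s\le L. \tag{5.2}$$

In Lemmas 2–4 the model belongs to $\mathcal F$ and $m\ge2J$. The positive constants $c$ and $C$ depend only on $(J,a,b,L)$, and all asymptotic statements are uniform in the model and in $m$. Note that $K\le L$ and $|\ell_Z(X)|\le2L^2$.

Call a set *accurate* if it can be matched one-to-one with the distinct values of $\sigma_k^2$, with errors at most $w$.

**Lemma 2** *The pilot set $\mathcal T$ is accurate with probability tending to one.*

*Proof.* The law $F_0$ of $(\ell_Z(X),\sigma_Z^2)$ belongs to $\mathcal M$. By (5.2), the criterion (2.4) has expectation at most $2n^{-1/2}$ at $F_0$. Hence the minimizer $F$ satisfies, with probability tending to one,

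$$\sum_l(12L^2)^{-2l}\big|(E_F-E_{F_0})\,g_{2l}(V+\sqrt S\epsilon)\big|\le n^{-1/4}. \tag{5.3}$$

Suppose that an atom $t$ of $S$ under one of the two laws is farther than $w/2$ from all atoms under the other. Form $I_t$ on the union of the two sets of atoms. The union has at most $2L$ points, and at most one of them other than $t$ is closer to $t$ than $1/(2L)$. Thus $|I_t|_1\le C/w$.

Let $p=p_{t,N'}$ with $N'=\lceil(\log n)^{3/4}\rceil$. By (5.1), $|p-I_t(t')|\le2^{-N'}$ on a disc of radius $cw$ around each atom $t'$. Lemma 1 shows that, under either law, the mean of $\{p(\mathcal S)1\}(V+\sqrt S\epsilon)$ is within $C2^{-N'}e^{C/w}=o(1)$ of $P(S=t)$. The two means therefore differ by at least $1/L-o(1)$.

On the other hand, (5.1) and (5.3) bound their difference by $(C/w)^{2N'}n^{-1/4}=o(1)$. So for large $n$ no such atom exists. Both sets of atoms are $1/L$-separated, so they match one-to-one within $w/2$. Rounding adds at most $w/2$. ∎

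Every affine functional $f$ with slope $\gamma$ can be written as $\sum_{l\ge0}f^{(l)}\chi_l$, where

$$\chi_0=1,\quad f^{(0)}=f(\mu),\qquad \chi_l(x)=\langle\phi_l,x-\mu\rangle,\quad f^{(l)}=\langle\gamma,\phi_l\rangle\quad(l\ge1).$$

Put $\lambda_l=(1\vee l)^{-a}$ and $|f|^2=\sum_l\lambda_l(f^{(l)})^2$. By (B3), the $L^{4J}$ norm of $f(X)$ is at most $C|f|$. If $f$ is a difference of two members of $\mathcal E$, then

$$\sum_l(1\vee l)^{2b}(f^{(l)})^2\le C,\qquad \|\gamma\|^2\le M^a|f|^2+CM^{-2b}\quad\text{for all }M\ge1. \tag{5.4}$$

Fix a true variance value $s_0$, and let $\mathbf f^0=(f_1^0,\dots,f_{j_0}^0)$ list the regressions that have this variance. For $\mathbf f\in\mathcal E^{j_0}$, let $d(\mathbf f)$ be the minimum of $\max_u|f_u-f_u^0|$ over the orderings of $\mathbf f$.

**Lemma 3** (i) *If $j<j_0$, then $R(\mathbf f,s)\ge c$ for $\mathbf f\in\mathcal E^j$ and $|s-s_0|\le c$.*

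(ii) *For $\mathbf f\in\mathcal E^{j_0}$ and $0\le s\le s_0$,*

$$R(\mathbf f,s)\ge c\{d(\mathbf f)^2+s_0-s\},\qquad |R(\mathbf f,s)-R(\mathbf f^0,s)-R(\mathbf f,s_0)|\le C(s_0-s)\,d(\mathbf f).$$

*Proof.* Let $f$ be affine with slope $\gamma$, and let $\eta\ge0$. Put $G=f(X)+\eta\epsilon$ and $v=\max(\|\gamma\|_{-a/2},\eta)$, and condition on $Z=k$. Either (B3) or the boundedness of the normal density gives $P(|G|<cv)\le1/(2J)$. Also $E\{G-f(\mu)\}^2\le Cv^2$. So if $|f(\mu)|$ exceeds a large multiple of $v$, Chebyshev's inequality gives $P(|G|<|f(\mu)|/2)\le1/(2J)$.

In all cases, $G^2\ge c(|f|^2+\eta^2)$ with conditional probability at least $1-1/(2J)$. A union bound over the factors in (2.3) yields, for $j\le J$ and $0\le s\le s_0$,

$$R(\mathbf f,s)\ge c\max_{k\le j_0}\prod_{u=1}^j\big(|f_k^0-f_u|^2+s_0-s\big). \tag{5.5}$$

By (B2) and (5.4), the open balls of some fixed radius around the $f_k^0$ are disjoint. If one ball contains no $f_u$, the right side of (5.5) is at least a constant. This always happens when $j<j_0$. Since $R$ is a polynomial in $s$ with bounded coefficients, (i) follows.

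When $j=j_0$, the only other possibility is that each ball contains exactly one $f_u$. In that case each product in (5.5) has all factors but one bounded below. As $d(\mathbf f)^2+s_0-s$ is bounded, the first inequality of (ii) follows in both cases.

Finally, Hölder's inequality shows that the coefficients of the polynomial $s\mapsto R(\mathbf f,s)-R(\mathbf f^0,s)$ are at most $Cd(\mathbf f)$ in absolute value. Together with $R(\mathbf f^0,s_0)=0$, this gives the second inequality. ∎

From now on put

$$M=\min\{n^{1/(a+2b+1)},(nm)^{1/(2a+2b+1)}\},\qquad\delta^2=M^{-a-2b},$$

so that $r_{n,m}/2\le M^{-2b}\le r_{n,m}$.

**Lemma 4** *Let $\mathcal T$ be a nonrandom accurate set, let $t\in\mathcal T$ be matched with $s_0$, and put $D=\widehat R_t-R$. Uniformly over $j\le J$, $\mathbf f\in\mathcal E^j$ and $s\in[0,2L]$,*

$$|D(\mathbf f,s)|\le O_p(\sqrt{\Lambda_n/n}).$$

*For $j=j_0$, with the same uniformity,*

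$$|D(\mathbf f,s)-D(\mathbf f^0,s)|\le O_p(\sqrt{\Lambda_n}\,\delta)\{d(\mathbf f)+\delta\}.$$

*If all variances are equal, $\Lambda_n$ can be replaced by 1.*

*Proof.* For $r\le2J$ let $G_r=p_{t,N}(\mathcal S)y^r$. For large $n$, accuracy and (B2) give $|I_t|_1\le C$. Hence $I_t$ is within $Cw$ of $1(\sigma_k^2=s_0)$ on the disc of radius $w$ around $\sigma_k^2$. Lemma 1, (5.1) and (5.2) give

$$\big|E\{G_r(Y)-Y^r1(\sigma_Z^2=s_0)\mid X,Z\}\big|\le Ce^{C/w}(Cw)^N=n^{-1+o(1)},\qquad E\{G_r(Y)^2\mid X,Z\}\le C^N\le\Lambda_n, \tag{5.6}$$

where the last inequality fixes $C_0$. If all variances are equal, then $G_r=y^r$ and the two bounds become $0$ and $C$.

Next consider $\mathcal U(\chi_{l_1},\dots,\chi_{l_q})$ with $q\le2J$. The factor for argument $u$ and measurement $j$ is $\chi_{l_u}(X)+\zeta_{uj}$, where $\zeta_{uj}=0$ if $l_u=0$ and otherwise $\zeta_{uj}=\phi_{l_u}(T_j)U_j-\langle\phi_{l_u},X\rangle$. Given $(X,Z)$, the vectors $(\zeta_{uj})_u$ are i.i.d. over $j$ and centered, and their entries have variance at most $2(\|X\|^2+Ee_j^2)\le C$. Expanding the product gives

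$$\mathcal U=\sum_{A\subseteq\{1,\dots,q\}}\mathcal V_A\prod_{u\notin A}\chi_{l_u}(X),$$

where $\mathcal V_A$ is the average of $\prod_{u\in A}\zeta_{uj_u}$ over distinct indices. Terms that use different sets of indices are conditionally orthogonal, so $E(\mathcal V_A^2\mid X,Z)\le Cm^{-|A|}$. By Hölder's inequality, $E\,\mathcal U^2\le C\prod_u(\lambda_{l_u}+1/m)$.

Define the symmetric multilinear forms

$$\Xi_r(h_1,\dots,h_q)=\frac1n\sum_{i=1}^nG_r(Y_i)\,\mathcal U_i(h_1,\dots,h_q)-E\Big\{Y^r1(\sigma_Z^2=s_0)\prod_uh_u(X)\Big\}.$$

Given $(X,Z)$, the response is independent of the measurements. The bias and variance bounds in (5.6) therefore imply

$$E\,\Xi_r(\chi_{l_1},\dots,\chi_{l_q})^2\le\frac{C\Lambda_n}{n}\prod_u(\lambda_{l_u}+1/m).$$

For arguments whose slopes have finite $\|\cdot\|_b$ norm, the cosine series converge absolutely and uniformly, so we may expand each argument in the $\chi_l$. For any positive weights $\omega_{ul}$, the Cauchy–Schwarz inequality then gives a random variable $\Gamma$, not depending on the arguments, such that

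$$\Xi_r(h_1,\dots,h_q)^2\le\Gamma\prod_u\sum_l\omega_{ul}(h_u^{(l)})^2,\qquad E\Gamma\le\frac{C\Lambda_n}{n}\prod_u\sum_l\frac{\lambda_l+1/m}{\omega_{ul}}. \tag{5.7}$$

Now $D(\mathbf f,s)$ is a fixed finite combination, with bounded coefficients, of forms $\Xi_r$ evaluated at entries of $\mathbf f$. Take $\omega_{ul}=(1\vee l)^{2b}$. All sums in (5.7) are then bounded, by (5.4) and because $b>1/2$. This proves the first assertion.

For the second, order $\mathbf f$ so as to attain $d(\mathbf f)$ and telescope. Each resulting term has one argument $f_u-f_u^0$ and its other arguments in $\mathcal E$. For that one argument use the weights $\lambda_l+\delta^2(1\vee l)^{2b}$, under which its squared norm is at most $d(\mathbf f)^2+C\delta^2$. Splitting the sum at $l=M$, we obtain

$$\sum_l\frac{\lambda_l+1/m}{\lambda_l+\delta^2(1\vee l)^{2b}}\le C\Big(M+\frac{M^{a+1}}m\Big)\le Cn\delta^2,$$

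by the definition of $M$. The assertion follows from (5.7). ∎

The last two lemmas supply the counterexample in Theorem 1(b). The first constructs a planar predictor whose moments of degree below $2J$ cannot distinguish a regular polygon of slopes from its mirror image, even jointly with the response.

**Lemma 5** *Let $\theta_k=\pi/(4J)+2\pi k/J$. There is a complex random variable $z$, with $|z|\le1$ and a bounded planar density, that has the following property. If $Z$ is uniform on $\{1,\dots,J\}$ and independent of $z$, and $V=\mathrm{Re}(ze^{-\mathrm i\theta_Z})$, then*

$$E\{q(z)g(V)\}=E\{q(\bar z)g(V)\}$$

*for every bounded measurable real $g$ and every polynomial $q$ in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$ of degree at most $2J-1$.*

*Proof.* Let $z=\varrho\,e^{\mathrm i(\theta_0+\Theta)}$, where $\varrho$ is uniform on $[1/2,1]$ and $\Theta$ is an independent angle with density proportional to

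$$\kappa(\theta)=|\sin(\pi/4-J\theta)|\;1(\sin^2J\theta>1/2).$$

This function has period $2\pi/J$. Hence the angle $\Theta'=\Theta-2\pi Z/J$ has the same law as $\Theta$ and is independent of $Z$. Since $V=\varrho\cos\Theta'$,

$$E\{z^r\bar z^{r'}g(V)\}=E\,e^{2\pi\mathrm i(r-r')Z/J}\cdot E\{\varrho^{r+r'}e^{\mathrm i(r-r')(\theta_0+\Theta')}g(\varrho\cos\Theta')\}.$$

It suffices to show that this quantity is real when $r+r'\le2J-1$. The first factor vanishes unless $r-r'\in\{0,J,-J\}$, and the case $r=r'$ is immediate.

For $r-r'=\pm J$, the imaginary part is an integral of $\sin(\pi/4+J\theta)\kappa(\theta)$ against an even function of $\theta$. We have $\sin(\pi/4+x)\sin(\pi/4-x)=1/2-\sin^2x$, and $\sin(\pi/4+x)$ has the sign of $\sin x$ when $\sin^2x>1/2$. Thus

$$\sin(\pi/4+J\theta)\kappa(\theta)=\mathrm{sgn}(\sin J\theta)\,(\sin^2J\theta-1/2)_+.$$

This function is odd, so the integral vanishes. ∎

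Point measurements ordinarily reveal much more than low-order moments. The next lemma splits a number into pieces so that any $m$ pieces reveal only its moments of order at most $m$. It combines the symmetrization of binary strings (see Bogdanov and others, 2016) with polynomial reproduction by splines (Schoenberg, 1946).

**Lemma 6** *For each $m$ there is a Markov kernel from $x\in[-1,1]$ to $\eta\in[-1,1]^{2m+3}$ such that $\sum_j\eta_j=x$ and the following holds. For every index set $A$ with $|A|\le m$ and every bounded measurable $g$, the function $x\mapsto E\{g(\eta_A)\mid x\}$ is a polynomial of degree at most $|A|$.*

*Proof.* Let $v_1,\dots,v_m$ be i.i.d. uniform on $[0,1)$, and let $v_{m+1}$ be the fractional part of $x-\sum_{j\le m}v_j$. The vector $v$ is uniform on a coset in the torus and is exchangeable. The number $H=1-x+\sum_jv_j$ is an integer between $0$ and $m+2$. Given $v$, draw $B\in\{0,1\}^{m+2}$ uniformly among the vectors with $H$ ones. Set

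$$\eta=\Big(v_1,\dots,v_{m+1},\ \tfrac1{m+2}-B_1,\dots,\tfrac1{m+2}-B_{m+2}\Big).$$

Its coordinates sum to $x$.

Suppose that $A$ selects $m_1$ of the $v_j$ and $m_2$ of the $B_j$. The selected $v_j$ are i.i.d. uniform for every $x$. Given $v$, a specified pattern of the selected $B_j$ with $k$ ones has probability

$$\frac{(H)_k\,(m+2-H)_{m_2-k}}{(m+2)_{m_2}},$$

in falling factorials. This is a polynomial in $H$ of degree at most $m_2$.

Now condition on the selected $v_j$, and call their sum $y$. Let $\Sigma$ be the sum of the remaining $r=m+1-m_1$ coordinates of $v$, and note that $r>m_2$. The variable $\Sigma$ takes each value $u\in x-y+\mathbb Z$ with probability $b_r(u)$, where $b_r$ is the right-continuous density of a sum of $r$ independent uniforms. Hence

$$E(\Sigma^k\mid y)=\sum_{u\in x-y+\mathbb Z}u^kb_r(u).$$

This is a periodic function of $x-y$. The Fourier transform of $b_r$ has zeros of order $r$ at the nonzero multiples of $2\pi$. So for $k<r$ all nonconstant Fourier coefficients of this function vanish, and by right-continuity it is constant.

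Since $H=1-x+y+\Sigma$, the conditional probability of each pattern is a polynomial in $(x,y)$ of degree at most $m_2$. Integrating over the selected $v_j$ completes the proof. ∎

## 6. PROOFS OF MAIN THEOREMS

*Proof of Theorem 1(a).* Let $\mathcal T$ be the union of the variance values of the two models, and fix $t\in\mathcal T$. Choose $\rho\le1$ so that $|I_t(z)-I_t(t')|\le1/16$ whenever $t'\in\mathcal T$ and $|z-t'|\le\rho$. Let $\psi$ be a polynomial and let $f_1,\dots,f_q$ be affine, with $q\le m$. By (2.1), (5.1) and Lemma 1, under either model,

$$\Big|E\big[\{p_{t,N}(\mathcal S)\psi\}(Y)\,\mathcal U(f_1,\dots,f_q)\big]-E\Big\{\psi(Y)1(\sigma_Z^2=t)\prod_uf_u(X)\Big\}\Big|$$
$$\le C2^{-N}E\Big[\{1+|\ell_Z(X)|\}\,e^{\ell_Z(X)^2/\rho}\prod_u|f_u(X)|\Big].$$

The last expectation is finite by (A1). Letting $N\to\infty$ shows that the two models agree on every quantity

$$E\Big\{\psi(Y)1(\sigma_Z^2=t)\prod_{u=1}^qf_u(X)\Big\},\qquad q\le m. \tag{6.1}$$

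In particular they agree on $P(\sigma_Z^2=t)$, so they have the same variance values.

Let $\mathbf f$ list the $j\le J$ regressions of the first model that have variance $s_0=t$. Since $2j\le m$, the models agree on $R(\mathbf f,t)$, which is zero in the first model. By (2.3), every regression $\ell'$ of the second model with variance $t$ satisfies $\prod_u\{\ell'(X)-f_u(X)\}=0$ with positive probability. By (A2), $\ell'$ equals one of the $f_u$. The second model thus has at most $j$ groups with variance $t$, and the same argument applies with the roles reversed. The two sets of regressions coincide.

If $j=1$, the mixing proportion is $P(\sigma_Z^2=t)$. If $Z$ is independent of $X$ in both models, omit $\ell_k$ from $\mathbf f$. The criterion (2.3) at $s=t$ becomes $\pi_kE\prod_u\{\ell_k(X)-f_u(X)\}^2$, with the product over the remaining entries. This expectation is positive by (A2), and is common to both models by (2.1). Hence $\pi_k$ is common to both. ∎

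*Proof of Theorem 1(b).* Relabel so that $\sigma_1^2=\dots=\sigma_J^2$. It suffices to treat $m=2J-1$. Choose infinitely differentiable functions $u_0$ and $\psi_{rj}$, for $r=1,2$ and $j\le2m+3$, with unit norms and disjoint compact supports in $(0,1)$. Put $u_r=\sum_j\psi_{rj}$ for $r=1,2$, and let $\Pi$ be the orthogonal projection onto the complement of $\{u_1,u_2\}$.

Take $z$ from Lemma 5, and put $z^+=z$ and $z^-=\bar z$. Apply the kernel of Lemma 6 independently to the real and imaginary parts of $z^\pm$, obtaining vectors $\eta_1^\pm$ and $\eta_2^\pm$. With an independent $W$ from (4.1), for any $a>1$, define

$$X^\pm=\sum_{r,j}\eta_{rj}^\pm\psi_{rj}+\Pi W.$$

Let $Z$ be uniform on $\{1,\dots,K\}$ and independent of these variables. Set all intercepts to zero, and put

$$\beta_k^\pm=(\cos\theta_k)u_1\pm(\sin\theta_k)u_2\quad(k\le J),\qquad \beta_k^\pm=ku_0\quad(k>J).$$

Since $\theta_k+\theta_{k'}\equiv\pi/(2J)$ modulo $2\pi/J$, the first $J$ slopes of the two models form disjoint sets. For $k\le J$, both models have $\langle\beta_k^\pm,X^\pm\rangle=\mathrm{Re}(ze^{-\mathrm i\theta_k})$.

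Condition on the times, the measurement errors, $W$ and $\epsilon$. The measurements are then a fixed function of at most $m$ of the coordinates $\eta_{rj}^\pm$. By Lemma 6, any bounded function of the measurements has conditional mean $q(z^\pm)$ given $(z,Z)$, for one polynomial $q$ of degree at most $2J-1$.

On $\{Z\le J\}$ the response is $V+\sigma_1\epsilon$, so Lemma 5 shows that the joint law of the measurements and the response is the same in both models. On $\{Z=k\}$ with $k>J$, the conditioning fixes the response at the same value in both models, and Lemma 5 applies with $g=1$. Thus the laws of $O$ coincide.

It remains to check the regularity of $X=X^\pm$, whose norm is clearly bounded. Write $h=c_1u_1+c_2u_2+\Pi h$. Then

$$\langle h,X\rangle=(c_1\mathrm{Re}\,z\pm c_2\mathrm{Im}\,z)+\sum_{r,j}\eta_{rj}^\pm\langle\Pi h,\psi_{rj}\rangle+\langle\Pi h,W\rangle. \tag{6.2}$$

If $\Pi h\ne0$, the last term has a density and is independent of the others. If $\Pi h=0$ and $h\neq0$, only the first term remains, and it has a density. This proves (A2).

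We also verify that the models lie in $\mathcal F$ for large $L$, as stated in Section 3. The cosine coefficients of $u_0$ and the $\psi_{rj}$ decay faster than any power. This gives (B1), and (B2) is immediate. It also shows that $|c_1|+|c_2|+\|\Pi h\|_{-a/2}$ is equivalent to $\|h\|_{-a/2}$, and that the middle term of (6.2) is bounded by $C\|\Pi h\|_{-a/2}$. The moment bound in (B3) follows.

For the small-ball bound, let $\|h\|_{-a/2}=1$ and consider an interval of small length $\rho$. If $\|\Pi h\|_{-a/2}\ge\sqrt\rho$, the density bound for $\langle\Pi h,W\rangle$ shows that the interval has probability at most $C\sqrt\rho$. Otherwise $|c_1|+|c_2|\ge c$, so the first term of (6.2) has a bounded density. The other two terms together exceed $\rho^{1/4}$ in absolute value with probability at most $C\sqrt\rho$. The interval then has probability at most $C\rho^{1/4}$, and (B3) holds for large $L$. ∎

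*Proof of Proposition 1.* Choose smooth functions $\psi_0,\dots,\psi_m$ with disjoint compact supports in $(0,1)$ and $\|\psi_r'\|^2=2^r$. For $\omega\in\{0,1\}^{m+1}$, define a group with zero intercept and

$$\beta_\omega=-\sum_r\omega_r\psi_r'',\qquad\sigma_\omega^2=2^{m+1}-\sum_r\omega_r2^r.$$

These variances are positive and distinct. Integration by parts gives $\mathrm{cov}\{X(t),\langle\beta_\omega,X\rangle\}=\sum_r\omega_r\psi_r(t)$ and $\mathrm{var}\langle\beta_\omega,X\rangle=\sum_r\omega_r2^r$.

Given the group and the times, $(X(T_1),\dots,X(T_m),Y)$ is therefore centered normal with $\mathrm{var}(Y)=2^{m+1}$. Its covariance matrix depends on at most $m$ coordinates of $\omega$, selected by the times. Let one model mix uniformly over the $\omega$ of even parity, and the other over those of odd parity. Any $m$ coordinates of $\omega$ are uniformly distributed in both, so the laws of $O$ agree. ∎

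*Proof of Theorem 2.* By Lemma 2 we may work on the event that $\mathcal T$ is accurate. For a given model, at most $3^L$ accurate sets consist of multiples of $w$. A union bound therefore extends Lemma 4 to the random set $\mathcal T$. Fix a true variance value $s_0$ and its match $t$.

Since $\sqrt{\Lambda_n/n}=o(\tau_n)$, we have $\sup|\widehat R_t-R|\le\tau_n$ over $j\le J$ with probability tending to one. On this event, for large $n$, Lemma 3(i) excludes every $j<j_0$. Also $s_0\in[t-w,t+w]$ and $\widehat R_t(\mathbf f^0,s_0)\le\tau_n$. Hence $\hat\jmath=j_0$ and $\hat s\le s_0$. Summing over the variance values gives $\widehat K=K$. Moreover $R(\hat{\mathbf f},\hat s)\le2\tau_n$, so Lemma 3(ii) gives $s_0-\hat s\le C\tau_n$.

Write $d=d(\hat{\mathbf f})$. By construction $\widehat R_t(\hat{\mathbf f},\hat s)\le\widehat R_t(\mathbf f^0,\hat s)$. Lemmas 3(ii) and 4 therefore give

$$cd^2-C\tau_nd\le R(\hat{\mathbf f},\hat s)-R(\mathbf f^0,\hat s)\le O_p(\sqrt{\Lambda_n}\,\delta)(d+\delta).$$

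Since $\delta^2\ge n^{-(a+2b)/(a+2b+1)}$, we have $\tau_n=o(\delta)$. It follows that $d=O_p(\sqrt{\Lambda_n}\,\delta)$. By (5.4),

$$\|\hat\beta_k-\beta_k\|^2\le M^ad^2+CM^{-2b}=O_p(\Lambda_nM^{-2b})=O_p(\Lambda_nr_{n,m}).$$

Finally, $|\hat\alpha_k-\alpha_k|\le d+L\|\hat\beta_k-\beta_k\|$. When all variances are equal, the same argument applies with the last assertion of Lemma 4. ∎

*Proof of Theorem 3.* Take $X=W$ from (4.1), an independent uniform label $Z$, standard normal measurement errors, and zero intercepts. Let $\beta_k=(k-1)\phi_1$ for $k\ge2$. With $M'=\lceil M\rceil$ and a small constant $c_0\le1$, let

$$\beta_1=\rho\sum_{M'<l\le2M'}\omega_l\phi_l,\qquad \omega_l=\pm1,\qquad\rho^2=c_0M'^{-2b-1}.$$

All these models lie in $\mathcal F$ once $L$ exceeds a bound that does not depend on $n$ or $m$.

Consider two sign vectors that differ only at $l$. Revealing all scores other than $\xi=\xi_l$, in addition to the label and the times, can only increase the Hellinger distance. The two conditional laws coincide unless $Z=1$. When $Z=1$, subtract the known terms, rescale the response and rotate the vector of measurements. Apart from independent noise, what remains is the pair

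$$(A\xi+\epsilon',\ \pm B\xi+\epsilon),\qquad A^2=l^{-a}\sum_j\phi_l(T_j)^2\le2ml^{-a},\qquad B^2=\rho^2l^{-a}/\sigma_1^2.$$

Revealing $\xi$ as well shows that the squared Hellinger distance between the two laws of this pair is at most $CB^2$.

If $A,B\le1$, let $q_\pm$ be the two densities relative to the bivariate standard normal law $P_0$. Jensen's inequality gives $q_\pm\ge e^{-1}$. With $\xi'$ an independent copy of $\xi$, symmetry of $\xi$ gives

$$\int(q_+-q_-)^2dP_0=2E\{e^{\xi\xi'(A^2+B^2)}-e^{\xi\xi'(A^2-B^2)}\}=4E\{\sinh(A^2\xi\xi')\sinh(B^2\xi\xi')\}\le CA^2B^2.$$

Since $B\le1$ for small $c_0$, the squared Hellinger distance for one subject is at most

$$Cc_0M'^{-a-2b-1}\min(1,mM'^{-a})\le Cc_0/n.$$

For small $c_0$, the laws of the full sample at neighboring sign vectors are thus within total variation distance $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator of $\omega$ makes at least $M'/4$ sign errors in expectation at some $\omega$. As it makes at most $M'$ errors, it makes at least $M'/8$ with probability at least $1/8$.

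Apply this to the signs of $\langle\tilde\beta_1,\phi_l\rangle$. Each error contributes at least $\rho^2$ to $\|\tilde\beta_1-\beta_1\|^2$, and $M'\rho^2/8\ge c\,r_{n,m}$. ∎

## 7. CONCLUDING REMARKS

For nondegenerate light-tailed predictors, the sampling requirement of FMR is set by ties among the error variances. Without ties, a mixture with any number of groups is identified by the same two measurements per curve that an FLM needs. In that case (6.1) also identifies the mean and covariance functions of $X$ within each latent group, and hence the group-specific principal components. Each further group in the largest tie raises the worst-case requirement by exactly two.

The surrogate relies on exact normality of the response errors, and we make no claim of robustness to departures from it. The results are asymptotic, and we have not studied the computation or finite-sample behavior of the estimator. We do not know whether some unbounded factor such as $\Lambda_n$ is necessary when the variances differ. The exact threshold for predictors with Gaussian or heavier tails is also not determined here; by Proposition 1, it cannot depend on $J$ alone.
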